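# Two Rollouts Can Hide a Full Reversal: Sharp Inapproximability of All-Optima Credit Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

When tool-call rewards come from a maximum-weight matching, ties can leave the policy update undetermined. Zhang, Hafez and Alanwar (2026) proved that, under group standardization, the worst case over all optimal matchings is NP-hard to compute. Their reduction needs a growing number $n$ of rollouts and guarantees a gap of $\Omega(n^{-14})$. We prove constant-gap hardness for every fixed group size $n\ge2$, discount and stabilizer. As the stabilizer tends to zero, the gap tends to the entire possible range: it is NP-hard to tell whether every optimum gives an almost maximal positive update or some optimum gives an almost maximal negative one. In the original regime of two optima per rollout, we replace the exponent $14$ by any positive number, and an approximation scheme shows that it cannot be zero unless P = NP. Constant-gap hardness also holds when the only ties are calls issued twice.

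## 1 Introduction

A group of two rollouts is already hard to audit. Let the first have many optimal matchings with the reference trace, and let the second have one. Standardizing their discounted returns essentially records which rollout is ahead at each turn. An auditor wants to know whether another optimal matching would change these records. We show that this is NP-hard even under the promise that either almost none of them can change or almost all of them can.

Zhang et al. (2026) introduced this all-optima audit for the reward compiler of MatchTIR (Qu et al., 2026). Their Theorem 2 encodes MAX-CUT with one rollout per vertex, $O(n^6)$ parameter keys per call, and gap $\Omega(n^{-14})$. It leaves open whether the audit is easy for small groups, or when a coarse answer suffices.

We answer both questions for the same compiler:

- With one ambiguous rollout and four keys, the sign of the update is hard to certify with a constant margin. For small stabilizers, no efficient estimate improves appreciably on the trivial one, unless P = NP.
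- With two optima per rollout, the audit is hard at gap $n^{-\alpha}$ for every $\alpha>0$, and polynomial at every constant accuracy.
- Repeated calls alone cause constant-gap hardness, however the similarity scores nonidentical calls.

These are worst-case statements. They do not estimate how often training produces hard groups.

## 2 Compiled Updates and Reward Schedules

**The compiler.** We use the model of Zhang et al. A group has one reference trace and $n\ge2$ rollouts of $T$ turns, with one call per turn. Calls share a tool name and $L$ parameter keys. Two calls that agree on $k$ values have similarity $(2+k)/(L+2)$.

The *fiber* $\mathcal F_i$ is the set of maximum-weight partial matchings between rollout $i$ and the reference. A *completion* is an element $A\in\prod_i\mathcal F_i$. The reward $r_{t,i}$ is the similarity of call $t$ to its partner, or zero if the call is unmatched.

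Fix rationals $\gamma\in(0,1)$ and $\epsilon>0$. The released values are $9/10$ and $10^{-6}$. Put $G_{t,i}=\sum_{k\ge t}\gamma^{k-t}r_{k,i}$ and $R_i=\sum_t r_{t,i}$. With $\sigma(z)^2=(n-1)^{-1}\sum_i(z_i-\bar z)^2$, define
$$
\operatorname{Std}_\epsilon(z)=\frac{z-\bar z\mathbf 1}{\sigma(z)+\epsilon},
\qquad
N_{t,i}=\tfrac12\operatorname{Std}_\epsilon(G_t)_i+\tfrac12\operatorname{Std}_\epsilon(R)_i .
$$

**The query.** Given rational policy-score derivatives $s_{t,i}$, the gradient coordinate, its legal update body and its lower support are
$$
g(A)=\sum_{t,i}s_{t,i}N_{t,i}(A),\qquad
\mathcal K=\operatorname{conv}\{g(A)\},\qquad
\underline g=\min\mathcal K .
$$
Every score array is realized, at parameter zero, by a two-action softmax with feature pairs $(s_{t,i},-s_{t,i})$. We always require $\sum_{t,i}|s_{t,i}|=1$, so that rescaling cannot enlarge a gap.

**The trivial estimate.** The total $R_i$ is the optimal matching value, so the second term of $N$ does not depend on $A$. Samuelson's (1968) inequality $|z_i-\bar z|\le\sigma(z)(n-1)/\sqrt n$ bounds the first term in absolute value by
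$$
\beta_n=\frac{n-1}{2\sqrt n}.
$$
Dropping the first term therefore estimates $\underline g$ within $\beta_n$. When all totals are equal, $\mathcal K\subseteq[-\beta_n,\beta_n]$.

**Programming one fiber.** The following description hides the matching gadgets from the reductions.

**Definition 1 (Schedule).** A schedule has variables $x_v$ with finite label sets $\Sigma_v$, and a sequence of turns with *offsets* $e_t(x)\in\{-1,0,1\}$. Each offset is either constant or a *read* of some pair $(v,a)$: it takes one value when $x_v=a$ and another when $x_v\ne a$. A turn with constant offset zero is *neutral*.

**Lemma 1 (Four-key realization).** Let a schedule have $P$ non-neutral turns, and put $Q=\sum_v|\Sigma_v|$. In polynomial time one can prepend at most $3P+2Q$ auxiliary turns and construct a reference trace and a rollout, with $L=4$, such that:

1. The optimal matchings correspond bijectively to the assignments $x$.
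2. Under $x$, turn $t$ earns $2/3+e_t(x)/6$, and $\sum_te_t(x)=0$. Each auxiliary offset lies in $\{-1,0,1\}$ and depends on at most one variable.
3. Against the same reference, every fixed offset sequence in $\{-1,0,1\}^T$ is realized by a rollout with a unique optimum.

A *scheduled instance* consists of a schedule, its realization as rollout 1, and $n-1$ unambiguous rollouts with zero offsets. Only rollout 1 carries scores, which we write as $s_t$.

All totals in such an instance are equal. If one entry of a vector exceeds the common value of the others by $z$, its centered value is $z(n-1)/n$ and the standard deviation is $|z|/\sqrt n$. Hence
$$
\frac{g(x)}{\beta_n}=\sum_ts_t\,\varphi(d_t),\qquad
d_t=\sum_{k\ge t}\gamma^{k-t}e_k(x),\qquad
\varphi(d)=\frac{d}{|d|+\kappa},\qquad
\kappa=6\sqrt n\,\epsilon. \tag{1}
$$
Moving the negated scores to an unambiguous rollout only divides $g$ by $n-1$.

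## 3 Approximate Auditing: Hardness and Algorithms

### 3.1 One Ambiguous Rollout

**Theorem 1 (Hidden reversal at every group size).** Fix $n\ge2$ and rational $\gamma\in(0,1)$. The following hold for scheduled instances.

*(a) Every stabilizer.* For every rational $\epsilon>0$ there is $c>0$ such that, for every $\eta\in(0,c)$, it is NP-hard to distinguish
$$
\mathcal K/\beta_n\subseteq[c-\eta,\,c+\eta]
\qquad\text{from}\qquad
\mathcal K/\beta_n\supseteq[-c+\eta,\,c-\eta].
$$
For $\gamma=9/10$, $\epsilon=10^{-6}$ and $n\le10^4$, one can take $c>0.199$.

*(b) Full range.* For every $\eta\in(0,1/2)$ there is $\epsilon_0>0$, with $\log(1/\epsilon_0)\le\eta^{-O(1)}$, such that for every fixed rational $\epsilon\in(0,\epsilon_0]$ it is NP-hard to distinguish
$$
\underline g\ge(1-\eta)\beta_n
\qquad\text{from}\qquad
\underline g\le-(1-\eta)\beta_n. \tag{2}
$$
This holds even with the uniform scores $s_t=1/T$.

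*(c) Converse.* Fix rational $\epsilon>0$, and let $w$ be the least positive integer with $\gamma^w/(1-\gamma)\le\kappa/2$. If $\eta<1/(3w)$, then (2) is decidable in polynomial time for arbitrary scores.

Since $w=O(\log(1/\epsilon))$ as $\epsilon\to0$, parts (b) and (c) locate the transition for scheduled instances at $\eta=(\log(1/\epsilon))^{-\Theta(1)}$.

The theorem has three immediate consequences, assuming P ≠ NP. By (a), no polynomial algorithm decides whether $0\in\mathcal K$, which is the choice between common progress and abstention in Zhang et al. Because $c$ is independent of $\eta$, none approximates the diameter of $\mathcal K$ within any constant factor. By (b), for $\epsilon\le\epsilon_0$ none estimates $\underline g$ with error below $(1-\eta)\beta_n$, although error $\beta_n$ is trivial.

**Proof idea.** For (a), place three signed reads in consecutive turns. Averaging their standardized return over four sign patterns leaves a nonzero multiple of their parity. Håstad's theorem on linear equations then applies.

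For (b), space the reads so that the first nonzero one decides the sign of the return. Given a Label Cover instance, list the labels of a vertex in random order. For each label, subtract one if the vertex holds it, and then add one for each sampled neighbor that projects to it. A consistent labeling always makes the first nonzero read negative. If the vertex and $k$ neighbors all disagree, that happens with probability $1/(k+1)$. A long neutral run before the list carries this sign to almost every turn. Appendices A.2–A.4 give the proofs.

### 3.2 The Exact Exponent for Small Fibers

Theorem 1 uses one exponentially large fiber. The next result shows that large fibers are necessary for a constant gap, and settles the exponent in the regime of Zhang et al.

**Theorem 2 (Small fibers).** Fix rational $\gamma\in(0,1)$ and $\epsilon>0$, and let $n$ be part of the input.

*(a) Hardness.* For every $\alpha>0$ it is NP-hard, given a rational $\theta$, to distinguish $\underline g\le\theta-n^{-\alpha}$ from $\underline g\ge\theta+n^{-\alpha}$. This holds with four keys, equal totals, exactly two optima in each ambiguous fiber, and scores carried only by two unambiguous rollouts.

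*(b) Approximation.* If every fiber has at most $q$ elements, then for every $\delta\in(0,1)$ one can compute $\underline g$ within $\delta$ deterministically, in time $(nq)^{O(\delta^{-4})}$ times a polynomial in the input size. The implied constant depends on $\gamma$ and $\epsilon$.

Thus, for $q=2$, NP-hardness at a constant gap would give P = NP. NP-hardness at gap $n^{-o(1)}$ would put NP in subexponential time.

**Proof idea.** For (a), replace each vertex rollout in the MAX-CUT construction of Zhang et al. by many independent copies. We choose the signs so that, by convexity, the copies agree at an optimum. For (b), rollouts interact only through two moments per turn. A small sample of rollouts estimates these moments, and a linear program handles the rest. See Appendices A.5–A.6.

### 3.3 Repeated Calls Suffice

The simplest tie occurs when a correct call is issued twice and only one copy can be credited.

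**Proposition 1 (Duplicate calls).** Fix $n\ge2$ and rational $\gamma\in(0,1)$ and $\epsilon>0$. Replace the similarity by any function into $[0,1]$ that equals one exactly on identical calls. For some $c'>0$, it is NP-hard to distinguish $\underline g\ge c'$ from $\underline g\le-c'$. This holds with equal totals and one ambiguous rollout, which issues every reference call once or twice.

| Result | Rollouts | Ambiguity | NP-hard gap |
|---|---|---|---|
| Zhang et al., Theorem 2 | growing | two optima per fiber | $\Omega(n^{-14})$ before normalizing scores |
| Theorem 2 | growing | two optima per fiber | $n^{-\alpha}$ for every $\alpha>0$ |
| Theorem 1(a) | any fixed $n\ge2$ | one fiber | constant, for every $\epsilon$ |
| Theorem 1(b) | any fixed $n\ge2$ | one fiber | tends to the full range as $\epsilon\to0$ |
| Proposition 1 | any fixed $n\ge2$ | duplicates in one rollout | constant, for every $\epsilon$ |

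*Table 1: Hardness of lower support under the dual-level compiler.*

## 4 Related Work

Theorem 2 of Zhang et al. (2026) is the closest result, and the only earlier hardness theorem for this audit that we know. Related difficulties arise for the variance and the $t$-ratio of interval data (Ferson et al., 2002; Černý and Hladík, 2014). Nonlinear objectives over matchings were studied by Berstein and Onn (2008), and Makarychev et al. (2014) reduced Label Cover to quadratic assignment. In our setting the nonlinearity is prescribed, and the same similarities determine both the feasible matchings and the rewards.

The reductions start from established hardness theorems (Garey et al., 1976; Arora et al., 1998; Raz, 1998; Feige, 1998; Håstad, 2001). Comparing several neighbors of one vertex follows Feige (1998). The random order is the min-wise principle of Broder et al. (2000). The approximation scheme adapts the exhaustive sampling of Arora et al. (1999). The relaxation in Theorem 1(c) is the basic linear program for valued constraint problems (Kolmogorov et al., 2015).

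## 5 Limitations and Conclusion

All instances are synthetic and have long horizons. The stabilizers required by our proof of Theorem 1(b) are far below $10^{-6}$. At the released value we prove a margin of $0.199\beta_n$ on each side of zero, and we do not claim that this constant is optimal. Theorem 1(c) covers only scheduled instances, and its power of $\log(1/\epsilon)$ does not match that of part (b). The approximation scheme is not practical at the released constants.

Small groups and coarse accuracy do not make the all-optima audit tractable, even together. A polynomial bound on the number of optima per rollout does make it tractable at every constant accuracy.

## Appendix A. Proofs

**Scope and attribution.** A.1 proves Lemma 1, A.2–A.4 prove Theorem 1, A.5–A.6 prove Theorem 2, and A.7 proves Proposition 1. External hardness theorems are stated where they are used. Storing a choice in an alternating cycle of tied calls, realizing scores by a softmax, and the two-anchor readout in A.5 are ideas from Zhang et al.

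### A.1 Four-key realization (Lemma 1)

*Gadgets.* For each variable $v$, build a tree with a center and one path, called a leg, for each $a\in\Sigma_v$. If $(v,a)$ is read $m$ times, its leg has $2m+1$ edges. The even-numbered edges represent the reads, and the others are connectors. Call the far end of a leg its *tip*.

Each vertex $\rho$ is a reference call with a level $\operatorname{lv}(\rho)\in\{-1,0,1\}$. On a read edge, the level of the inner endpoint is the offset for $x_v=a$, and the level of the outer endpoint is the offset for $x_v\ne a$. Centers and tips have level zero. Add one isolated reference for each constant turn, with that turn's offset as its level. Then add at most $2P$ isolated references so that the levels sum to zero.

The rollout has three kinds of calls:

- one call for each tree edge, *adjacent* to its two endpoints;
- one selector for each variable, adjacent to the tips of its tree;
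- one call for each isolated reference, adjacent to that reference alone.

There are as many calls as references. Put the connectors (at most $P+Q$), selectors (at most $Q$) and balancing calls (at most $2P$) first. The scheduled calls follow in their given order.

*Keys.* Treat reference names, variable names and $\bot$ as distinct values. Reference $\rho$ has values $(\rho,\tilde\rho,b_1,b_2)$. Here $\tilde\rho=v$ if $\rho$ is a tip of the tree of $v$, and $\tilde\rho=\rho$ otherwise. The pair $(b_1,b_2)$ is $(0,0)$, $(1,0)$ or $(1,1)$ for level $-1$, $0$ or $1$.

An edge with outer endpoint $\rho$ and inner endpoint $\rho'$ has values $(\rho,\rho',1,1)$. The selector of $v$ has $(\bot,v,1,1)$. The call for an isolated $\rho$ has $(\rho,\bot,1,1)$. The similarity of any call to any reference $\rho$ is then
$$
\frac{3+\operatorname{lv}(\rho)+\mathbf 1\{\text{adjacent}\}}6 .
$$

*Optima.* All similarities are positive, so every optimum is perfect. The levels contribute equally to all perfect matchings. The optima are therefore the perfect matchings that use only adjacent pairs, provided one exists.

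In such a matching, the selector of $v$ takes the tip of some leg $a$. The edges of the tree can be matched to the remaining vertices in exactly one way: each takes its endpoint farther from that tip. Thus edges on leg $a$ take their inner endpoints, and all other edges take their outer endpoints. Setting $x_v=a$ proves item 1 and the reward formula. The offsets sum to the sum of the levels, which is zero. This proves item 2.

For item 3, number the references $1,\dots,T$. Let call $t$ copy the first $2+e_t$ values of reference $t$ and use $\bot$ elsewhere. Its similarity to reference $t$ is $2/3+e_t/6$. Its similarity to any other reference is strictly smaller, since the first key differs. The diagonal is thus the unique optimum. ∎

### A.2 A constant gap for every stabilizer (Theorem 1(a))

For $M$ equations $x_{i_1}x_{i_2}x_{i_3}=b$ over $\{\pm1\}$, let $B(x)$ be the average of $b\,x_{i_1}x_{i_2}x_{i_3}$. Håstad (2001) proved that, for every $\xi>0$, it is NP-hard to distinguish $\max B\ge1-\xi$ from $\max B\le\xi$. Since $B(-x)=-B(x)$, the second case gives $|B(x)|\le\xi$ for all $x$.

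*A parity identity.* Put
$$
a_1=1+\gamma-\gamma^2,\qquad a_2=1-\gamma+\gamma^2,\qquad a_3=-1+\gamma+\gamma^2,
$$
$$
\lambda=\tfrac14\bigl[\varphi(a_1)+\varphi(a_2)+\varphi(a_3)-\varphi(a_1+a_2+a_3)\bigr].
$$
Because $\varphi$ is odd, for $\chi\in\{\pm1\}$ we have
$$
\frac14\sum_{u\in\{\pm1\}^3:\ u_1u_2u_3=\chi}\varphi(u_1+\gamma u_2+\gamma^2u_3)=-\lambda\chi. \tag{3}
$$
The function $\varphi$ is strictly concave on $[0,\infty)$ and vanishes at zero. If $a_3\ge0$, strict subadditivity gives $\lambda>0$. If $a_3<0$, then
$$
0<-a_3<a_2<a_1<a_1+a_2+a_3 .
$$
The outer two of these four numbers have the same sum as the inner two, so strict concavity again gives $\lambda>0$. Also $\lambda\le1$.

*Construction.* Fix a rational $\omega$ with $0<\omega\le\lambda/(2+\lambda)$, and set $c=\omega\varphi(1)$. Then $(1-\omega)\lambda\ge2\omega\ge2c$. Let $\xi=\eta/3$, and choose $h$ with $\gamma^h/(1-\gamma)\le\kappa\xi$.

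For each equation and each $\tau\in\{\pm1\}^3$ with $\tau_1\tau_2\tau_3=b$, create a block. It consists of the reads $\tau_1x_{i_1},\tau_2x_{i_2},\tau_3x_{i_3}$ followed by $h$ neutral turns. Its first turn has score $(1-\omega)/(4M)$. End the schedule with one turn of constant offset $1$ and score $\omega$. All other scores are zero.

Turns after a block change the return at its first turn by at most $\kappa\xi$, and $\varphi$ is $1/\kappa$-Lipschitz. The auxiliary turns come earlier and have no effect on scored returns. Equations (1) and (3) give
$$
\bigl|\,g(x)/\beta_n-c+(1-\omega)\lambda B(x)\,\bigr|\le\xi .
$$
If $|B|\le\xi$ everywhere, then $|g/\beta_n-c|\le2\xi\le\eta$ everywhere. If $B(x)\ge1-\xi$, then
$$
g(x)/\beta_n\le c-2c(1-\xi)+\xi\le-c+\eta,\qquad g(-x)/\beta_n\ge c-\eta .
$$
Convexity of $\mathcal K$ gives the stated inclusion.

*Released constants.* Here $(a_1,a_2,a_3)=(1.09,0.91,0.71)$ and $\kappa\le6\cdot10^{-4}$. The bounds $1-\kappa/d\le\varphi(d)\le1$ for $d>0$ give $\lambda\ge1/2-\kappa\ge0.4994$. Hence $\omega=0.1995$ is admissible, and $c=\omega/(1+\kappa)>0.199$. ∎

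### A.3 The full range (Theorem 1(b))

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma_V\to\Sigma_U$ on each edge. A labeling $x$ satisfies $uv$ if $\pi_{uv}(x_v)=x_u$. We use the following consequence of Arora et al. (1998) and Raz (1998), with regularity from Feige (1998). For every $\delta\in(0,1/2)$ there are alphabets of size $\delta^{-O(1)}$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

Take $k=\lceil7/\eta\rceil$ and $\delta=k^{-3}$.

*Tests.* A test consists of a vertex $u\in U$, a sequence $v_1,\dots,v_k$ of its neighbors with repetition allowed, and a linear order on $\Sigma_U$. For fixed $\eta$ there are polynomially many tests. Each defines a list of $\ell=|\Sigma_U|+k|\Sigma_V|$ reads. For each $a\in\Sigma_U$ in the given order, list

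1. first $-\mathbf 1\{x_u=a\}$;
2. then $+\mathbf 1\{x_{v_j}=b\}$ for every $j$ and every $b\in\pi_{uv_j}^{-1}(a)$.

Some read is always nonzero. Call the test negative or positive according to the sign of its first nonzero read. Under a satisfying labeling, every test is negative.

Now suppose that every labeling satisfies at most a $\delta$ fraction of the edges. Fix $x$, draw a uniform test, and consider the $k+1$ labels
$$
x_u,\ \pi_{uv_1}(x_{v_1}),\ \dots,\ \pi_{uv_k}(x_{v_k}).
$$
Any two of them coincide with probability at most $\delta$. For a pair containing $x_u$, this probability is the fraction of edges satisfied by $x$. For any other pair, it is the expected fraction satisfied after relabeling each $u$ by the projection from a random neighbor.

If all $k+1$ labels differ, the test is negative only when $x_u$ precedes the others in the random order. The fraction of negative tests is therefore at most
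$$
\frac1{k+1}+\binom{k+1}2\delta\le\frac2k. \tag{4}
$$

*Schedule.* Choose $h$ with $\gamma^h\le1/3$, and put $W=k(h+5)\ell$. Give each test a block. The block starts with $W$ neutral *lead turns*. Its $\ell$ reads follow, each succeeded by $h-1$ neutral turns.

Let $P$ be the total number of reads. Every variable–label pair is read, so $Q\le P$, and Lemma 1 adds at most $5P$ turns. There are $k(h+5)P$ lead turns and at most $(h+5)P$ others. Lead turns thus form at least a $1-1/k$ fraction of all turns.

Let $t$ be a lead turn, and let $t+j$ be the next turn with a nonzero offset. It lies in the same block, so $j<W+h\ell$. Any two reads are at least $h$ turns apart, so
$$
|d_t-\gamma^je_{t+j}|\le\gamma^j\sum_{i\ge1}\gamma^{ih}\le\gamma^j/2 .
$$
Hence $d_t$ has the sign of the test, and $|d_t|\ge\gamma^{W+h\ell}/2$. Set
$$
\epsilon_0=\frac{\gamma^{W+h\ell}}{12k\sqrt n}.
$$
Then $\log(1/\epsilon_0)=O(k\ell)\le\eta^{-O(1)}$. For $\epsilon\le\epsilon_0$, every lead turn has $|\varphi(d_t)|\ge1-\kappa/|d_t|\ge1-1/k$.

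*Values.* Use $s_t=1/T$. A satisfying labeling gives
$$
g/\beta_n\le-(1-1/k)^2+1/k\le-1+3/k\le-1+\eta .
$$
In the other case, (4) shows that under every labeling at least a $1-3/k$ fraction of all turns are lead turns of positive tests. Hence
$$
g/\beta_n\ge(1-3/k)(1-1/k)-3/k\ge1-7/k\ge1-\eta . \qquad ∎
$$

### A.4 The converse (Theorem 1(c))

Put $D_t=-\operatorname{sign}(s_t)\,d_t$, so that $g/\beta_n=-\sum_t|s_t|\varphi(D_t)$. With offsets after turn $T$ taken as zero, define
$$
H_t(x)=-\operatorname{sign}(s_t)\sum_{j=0}^{w-1}\gamma^je_{t+j}(x)-\kappa/2 .
$$
Truncation changes the return by at most $\kappa/2$. Thus $D_t>\kappa$ implies $H_t>0$, which in turn implies $D_t>0$. Let $\operatorname{val}(x)=\sum_t|s_t|\mathbf 1\{H_t(x)>0\}$.

If $g(x)\le-(1-\eta)\beta_n$, then $\sum_t|s_t|(1-\varphi(D_t))\le\eta$. Since $\varphi(\kappa)=1/2$, this gives $\operatorname{val}(x)\ge1-2\eta$. If $g(x)\ge(1-\eta)\beta_n$, then $\sum_t|s_t|(1+\varphi(D_t))\le\eta$, so $\operatorname{val}(x)\le\eta$.

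Each $H_t$ is a constant plus a sum of one-variable functions of at most $w$ variables. Consider the linear program with a distribution $p_v$ on each $\Sigma_v$ and, for each $t$, a joint distribution $\nu_t$ on the variables of $H_t$ with marginals $p_v$. It maximizes $\sum_t|s_t|\nu_t(H_t>0)$. Its size is polynomial because $w$ is fixed. In the second case of (2), its value is at least $1-2\eta$.

Conversely, suppose its value is at least $1-2\eta$. Let $Y$ have the product law of the $p_v$. Fix $t$ and draw independent samples $X^0,\dots,X^{w-1}$ from $\nu_t$. For $0\le j<w$, let $Y^j$ take its $i$th variable from $X^{(i+j)\bmod w}$. Each $Y^j$ has the law of $Y$ on these variables, and additivity gives
$$
\sum_jH_t(Y^j)=\sum_jH_t(X^j).
$$
If every $H_t(X^j)$ is positive, then so is some $H_t(Y^j)$. Two union bounds yield
$$
w\Pr[H_t(Y)>0]\ge1-w\,\nu_t(H_t\le0).
$$
Summing with weights $|s_t|$ gives $\mathbb E\operatorname{val}(Y)\ge1/w-2\eta>\eta$, which excludes the first case of (2). Comparing the program's value with $1-2\eta$ therefore decides (2). ∎

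### A.5 Two optima per fiber (Theorem 2(a))

Deciding whether an unweighted graph has a cut of size at least $k$ is NP-hard (Garey et al., 1976). Let the graph have $m\ge2$ vertices and $M\ge1$ edges, oriented arbitrarily. By adding isolated vertices, we may assume that $m$ exceeds any given constant. Use $b=m^{\lceil5/\alpha\rceil}$ ambiguous rollouts per vertex and two unambiguous anchors, so $n=mb+2\le2mb$.

*Realization.* Apply Lemma 1 to one variable $y\in\{\pm1\}$, with $M$ reads of $y$, $M$ reads of $-y$, and $hM$ neutral turns. The integer $h$ is chosen below. Each ambiguous rollout is a reordering of the resulting calls. It therefore has exactly two optima, indexed by its own sign $y$, and total $2T/3$.

Split the last $hM$ turns into $M$ blocks of length $h$, one per edge. At the first turn of the block for $(i,j)$, the copies of $i$ use a read of $y$ and the copies of $j$ use a read of $-y$. All other positions of ambiguous rollouts in these blocks hold neutral calls. Each rollout's remaining calls go before the blocks.

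The two anchors have offsets $+1$ and $-1$, respectively, at the first turn of each block. Each has the opposite offset at $M$ turns before the blocks, and zero elsewhere. Item 3 of Lemma 1 realizes them, with total $2T/3$. At the first turn of each block, give the positive anchor score $-1/(2M)$ and the negative anchor score $1/(2M)$.

*The compiled objective.* Let $\bar y_i\in[-1,1]$ be the average sign of the copies of $i$. The offset vector at the first turn of block $(i,j)$ has squared norm $2b+2$ and sum $bu$, where $u=\bar y_i-\bar y_j$. Its standard deviation is
$$
\varsigma(u)=\sqrt{\frac{2b+2-b^2u^2/n}{n-1}},
$$
which is positive and concave on $[-2,2]$. Hence $f(u)=1/(\varsigma(u)+6\epsilon)$ is even and convex. If later blocks are ignored in each return, the group mean cancels between the anchors and the query equals
$$
g_0=-\frac1{2M}\sum_{(i,j)\in E}f(\bar y_i-\bar y_j).
$$
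This is concave in $\bar y$. Its minimum over $[-1,1]^m$ is attained in $\{\pm1\}^m$, and each such point comes from a completion. With $\Delta=f(2)-f(0)$,
$$
\min g_0=-\frac{f(0)}2-\frac{\Delta}{2M}\operatorname{MaxCut}.
$$
We have $\varsigma(0)\le2$ and $\varsigma(0)^2-\varsigma(2)^2=4b^2/(n(n-1))\ge m^{-2}$. Therefore
$$
\Delta\ge\frac1{4m^2(2+6\epsilon)^2}.
$$

*Errors.* On the offset scale, later blocks perturb each return by at most $\tau=\gamma^h/(1-\gamma)$. Each centered coordinate, and the standard deviation, then moves by at most $2\tau$. The unperturbed centered coordinates have absolute value at most $2$. Thus
$$
|g-g_0|\le\frac{2\tau}{6\epsilon}+\frac{4\tau}{(6\epsilon)^2}\le\frac{\Delta}{16M}
$$
for a suitable $h=O(\log m)$.

Compute a rational $\theta$ within $\Delta/(16M)$ of $-f(0)/2-(k-\frac12)\Delta/(2M)$. This takes polynomial time. If $\operatorname{MaxCut}\ge k$, then $\underline g\le\theta-\Delta/(8M)$. Otherwise $\underline g\ge\theta+\Delta/(8M)$. Finally, $\Delta/(8M)=\Omega(m^{-4})$, which exceeds $m^{-5}\ge n^{-\alpha}$ for large $m$. ∎

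### A.6 The approximation scheme (Theorem 2(b))

List each fiber by branching on the partner of each call, keeping a branch only if an assignment solver can extend it to an optimum. This takes time polynomial in $q$ and the input size. The trajectory term of $g$ is constant, so we omit it until the end. We may take $\delta$ rational. Put $\xi=\delta/5$ and $S_t=\sum_i|s_{t,i}|$, so that $\sum_tS_t=1$.

*Moments.* Let $Z_{t,i}=(1-\gamma)G_{t,i}\in[0,1]$ and $\epsilon'=(1-\gamma)\epsilon$. Put $\mu_t=n^{-1}\sum_i(Z_{t,i},Z_{t,i}^2)$. Then $g=\sum_{t,i}s_{t,i}F(Z_{t,i},\mu_t)$, where
$$
F\bigl(z,(a,b)\bigr)=\frac12\cdot\frac{z-a}{\sqrt{\frac n{n-1}(b-a^2)}+\epsilon'} .
$$
Take two moment pairs $\mu,\mu'$ of distributions on $[0,1]$, at $\ell_1$ distance $\rho$. Their radicands differ by at most $4\rho$, so the square roots differ by at most $2\sqrt\rho$. Their means differ by at most $\min(1,\rho)\le\sqrt\rho$. With $C=1/\epsilon'+1/\epsilon'^2$ and $\Lambda=C^2/\xi$, every $z\in[0,1]$ therefore satisfies
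$$
|F(z,\mu)-F(z,\mu')|\le C\sqrt\rho\le\xi+\Lambda\rho. \tag{5}
$$

*Algorithm.* Let $k=\lceil(\Lambda/\xi)^2\rceil=O(\delta^{-4})$. If $n\le k$, enumerate all completions. Otherwise enumerate the at most $(nq)^k$ sequences of $k$ pairs, each consisting of a rollout and one of its optima.

For each sequence, let $\hat\mu_t$ be its empirical moment pair at turn $t$. Minimize
$$
\sum_{t,i}s_{t,i}\,\mathbb E_{p_i}F(Z_{t,i},\hat\mu_t)
+\Lambda\sum_tS_t\,\|\mathbb E_p\mu_t-\hat\mu_t\|_1
$$
over distributions $p_i$ on the fibers $\mathcal F_i$. This is a linear program. Let $V$ be the least value over all sequences.

*Lower bound on $V$.* Take a minimizing sequence and solution, and draw the optima independently from the $p_i$. Each coordinate of $\mu_t$ has variance at most $1/(4n)$, so $\mathbb E\|\mu_t-\mathbb E\mu_t\|_1\le n^{-1/2}$. By (5),
$$
\underline g\le\mathbb Eg\le V+\xi+\Lambda n^{-1/2}\le V+2\xi .
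$$

*Upper bound on $V$.* Let $A^\star$ minimize $g$. Sample $k$ rollouts uniformly with replacement, each with its optimum in $A^\star$. The same variance bound shows that some sequence satisfies $\sum_tS_t\|\mu_t(A^\star)-\hat\mu_t\|_1\le k^{-1/2}$. For that sequence, the point masses at $A^\star$ and (5) give
$$
V\le\underline g+\xi+2\Lambda k^{-1/2}\le\underline g+3\xi .
$$

Rounding the values of $F$ to rationals within $\xi$ changes $V$ by at most $\xi$. Adding the trajectory term to accuracy $\xi$ brings the total error to at most $5\xi=\delta$. ∎

### A.7 Duplicate calls (Proposition 1)

Consider formulas with $M$ clauses, three literals per clause, and five occurrences per variable. Feige (1998) proved that, for some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least $\delta M$ clauses.

*Instance.* Create one block for each clause and one for each variable, at most $2M$ in all. The reference consists of distinct calls: one per literal occurrence, one marker per block, and one final marker. A *filler* is a call that is not in the reference.

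Rollouts $2,\dots,n$ first issue the reference and then only fillers. Rollout 1 issues fillers during that initial period, then the blocks, and then the final marker. A block with $k\in\{3,5\}$ occurrences consists of $2^k$ fillers, its marker, its $k$ occurrence calls, and $h$ fillers.

A matching is optimal exactly when it matches every reference call to an identical copy. All totals are therefore equal. A completion chooses, for each occurrence, whether its clause copy or its variable copy earns reward one. Markers earn one, and all other calls of rollout 1 earn zero.

*Bad blocks.* A clause block is *bad* if none of its occurrence calls is credited. A variable block is *bad* if its uncredited calls include both a positive and a negative occurrence.

Given a satisfying assignment, credit the clause copy exactly when the literal is true. Then no block is bad. Conversely, given a completion, set each variable whose block is not bad so that its clause-credited occurrences are true, and set the others arbitrarily. Every violated clause has a bad block or contains a variable with a bad block. In the second case of Feige's theorem, every completion thus has at least $\delta M/5$ bad blocks, which is at least a $\delta/10$ fraction.

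*Scores.* Let $u\in\{0,1\}^k$ record the credited occurrences of a block, and put $z(u)=1+\sum_{i=1}^k\gamma^iu_i$. These positive numbers are distinct, because a nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$. Ignoring turns after the block, the credit of rollout 1 at $j$ turns before the marker is
$$
\beta_n\,\frac{z(u)}{z(u)+\sqrt n\,\epsilon\,\gamma^{-j}},\qquad j=1,\dots,2^k .
$$
The matrix indexed by $(u,j)$ is a Cauchy matrix with distinct parameters, with its rows scaled by nonzero numbers. It is therefore invertible. Hence the indicator that the block is bad is a linear combination of these credits.

There are finitely many block types. Round the coefficients to rationals, and then choose the constant $h$, so that for each block the actual combination is within $\delta/80$ of its indicator. Average these combinations over the blocks. The final marker has a constant positive credit. Give it a rational score that makes its contribution lie within $\delta/80$ of $-\delta/20$.

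The resulting query is within $\delta/40$ of the fraction of bad blocks minus $\delta/20$. Its minimum is at most $-\delta/40$ for a satisfiable formula and at least $\delta/40$ in the other case. The scores have $\ell_1$ norm bounded by a constant, so normalizing them preserves a constant margin $c'$. ∎
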